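\documentclass[11pt]{article}
\usepackage[margin=0.92in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\softmax}{Softmax}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Reg}{Regret}

\title{Regret Loss as Least Squares: A Short Proof That Smoothed Fictitious Play Is Stationary for Single-Layer Self-Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of \citet{PO}: under the squared regret loss with Gaussian data, single-layer self-attention has a stationary point that runs smoothed fictitious play with stepsize $\tilde\Theta(1/\sqrt T)$. Up to an additive constant, the loss is the squared distance from the model's policy to the conditional law of the best action in hindsight. One elementary inequality for this law then locates the stepsize, with no Taylor expansion of the softmax map. For all $d\ge2$ actions and all horizons $T\ge2$, the stationary stepsize we obtain lies between $1/(2\sqrt T)$ and $C\log d/\sqrt T$, where $C$ is an absolute constant, and it minimizes the loss among all nonnegative stepsizes. The companion theorem for swap regret follows in a paragraph.
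\end{abstract}

\section{Introduction}

Language models are now asked to make long sequences of decisions, often in the presence of other agents. Regret is a standard measure of how well they do so. \citet{PLOZ} exhibited simple tasks on which pretrained models fail to have low regret, and proposed training on regret itself. For policies in a Euclidean ball, they showed that this \emph{regret loss} leads a single attention layer to Follow-the-Regularized-Leader, and they conjectured an analogue on the probability simplex.

\citet{PO} took up the simplex case. Their main theorem says that smoothed fictitious play, with a suitable stepsize $k=\tilde\Theta(1/\sqrt T)$, is a stationary point of the squared regret loss. Their proof is the only one we know of. It first reduces the problem by symmetry to finding a zero of a scalar derivative $L'(k)$. Most of the work then goes into showing that $L'$ changes sign. The softmax map and its Jacobian are expanded around the uniform policy, and six error terms are estimated using derivatives of softmax up to third order, together with moments and exponential moments of Gaussian maxima.

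This paper keeps the symmetry reduction and replaces the sign analysis. We write the loss exactly as a least-squares distance to one fixed target policy. For small $k$, increasing $k$ brings the model closer to this target on almost every history. For large $k$, the model's advantage over Follow-the-Leader is positive and decays like $1/k$. The best stepsize must therefore lie between the two regimes. The only outside result used is Gaussian integration by parts. The argument also narrows the range in which the stepsize is located by a factor of $\sqrt d$, up to logarithms; see Table~\ref{tab}.

\paragraph{Notation}
The simplex in $\R^d$ is $\Delta_d$, its vertices are $e_1,\dots,e_d$, and $\one$ is the all-ones vector. Norms are Euclidean and logarithms are natural. We put $[d]=\{1,\dots,d\}$ and $\softmax(z)_i=e^{z_i}/\sum_j e^{z_j}$. The symbol $\tilde\Theta$ hides polylogarithmic factors.

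\section{Preliminaries}

\subsection{Linear Self-Attention}

We use the reduced single-layer model of \citet{PO}. Its parameters are $V\in\R^{d\times d}$ and $a,v_c\in\R^d$. Having read loss vectors $\ell_1,\dots,\ell_{t-1}\in\R^d$, it outputs $\pi_t=\softmax(z_t)$, where
\begin{equation}\label{eq:model}
z_t=\sum_{s<t}\bigl(V\ell_s\ell_s^\top a+(V+v_ca^\top)\ell_s+v_c\bigr)
=\sum_{s<t}\bigl(1+\ip{a}{\ell_s}\bigr)(V\ell_s+v_c).
\end{equation}
Let $S_t=\ell_1+\dots+\ell_t$. At $(V,a,v_c)=(-kI,\zero,v\one)$ the output is $\softmax(-kS_{t-1})$ for every $v\in\R$. This rule is \emph{smoothed fictitious play} with stepsize $k$.

\subsection{Performance Metric: External Regret}

A \emph{policy} on a polytope $\Pi$ chooses each $\pi_t\in\Pi$ as a measurable function of $\ell_1,\dots,\ell_{t-1}$. Its external regret over $T$ rounds is
\[
\Reg=\sum_{t=1}^T\ip{\ell_t}{\pi_t}-\min_{\pi\in\Pi}\ip{S_T}{\pi}.
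\]
We take $\Pi=\Delta_d$, except for swap regret, where $\Pi=(\Delta_d)^d$.

\subsection{Regret Loss Training}

The training losses $\ell_t$ are i.i.d.\ $\cN(\zero,I)$. The regret loss of the model \eqref{eq:model}, and its restriction to smoothed fictitious play, are
\[
\cL(V,a,v_c)=\E[\Reg^2],\qquad L(k)=\cL(-kI,\zero,v\one).
\]
We use Gaussian integration by parts \citep{Stein} in the following form. If $X\sim\cN(\zero,\sigma^2I)$ and $f$ is a real-valued Lipschitz function, then
\begin{equation}\label{eq:stein}
\E[X_if(X)]=\sigma^2\,\E[\partial_if(X)].
\end{equation}

\begin{table}[h]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
&\textbf{Method}&\textbf{Range for $k^\star\sqrt T$}&\textbf{Minimizer of $L$}\\
\midrule
\citet{PO}&Expansion at the uniform policy&$\tilde\Theta(1/\sqrt d)$ to $\mathrm{polylog}(d)$&Local\\
Theorem~\ref{thm:main}&Least-squares identity&$1/2$ to $C\log d$&Global on $[0,\infty)$\\
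\bottomrule
\end{tabular}
\caption{The two proofs compared. The first range is the one reached at the end of Appendix A of \citet{PO}.}
\label{tab}
\end{table}

\section{Smoothed Fictitious Play as a Stationary Point}

Theorem 1 of \citet{PO} asserts that $(-kI,\zero,v\one)$ is stationary for a suitable $k=\tilde\Theta(1/\sqrt T)$. We prove the following quantitative form, which also contains their proposition on restricted local minimality. When $d=1$ or $T=1$ the loss is constant, so these cases are omitted.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $d,T\ge2$. The function $L$ attains its minimum on $[0,\infty)$, and every minimizer $k^\star$ satisfies
\[
\frac1{2\sqrt T}<k^\star\le\frac{C\log d}{\sqrt T}.
\]
For every $v\in\R$, the gradient of $\cL$ with respect to all of $(V,a,v_c)$ vanishes at $(-k^\star I,\zero,v\one)$.
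\end{theorem}

\paragraph{Proof structure for Theorem~\ref{thm:main}.}
Let $\hat\pi_t$ be the conditional law of the best action in hindsight, given the losses before round $t$. Lemma~\ref{lem:ls} shows that
\[
\cL=\text{constant}+\sum_{t=1}^T\E\|\pi_t-\hat\pi_t\|^2,
\]
and Lemma~\ref{lem:target} bounds, from both sides, how strongly $\hat\pi_t$ favors one action over another. There are then three steps.
\begin{enumerate}
\item By symmetry, the whole gradient vanishes wherever $L'(k)=0$.
\item For $0\le k\le1/(2\sqrt T)$, the target favors the better of any two actions more than the model does. This gives $L'(k)<0$.
\item For $k$ beyond a constant multiple of $\log d/\sqrt T$, the advantage over Follow-the-Leader lies between two positive multiples of $1/k$ whose ratio is $16$. This bounds the minimizer from above.
\end{enumerate}
Appendix~\ref{app:main} carries out these steps, and Appendix~\ref{app:lemmas} proves the two lemmas.

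\medskip
For losses in $[0,1]^d$, smoothed fictitious play has regret at most $(\log d)/k+kT/8$ \citep[Theorem 2.2]{CL}. Substituting $k^\star$ gives a rate for the equilibrium corollary of \citet{PO}.

\begin{corollary}\label{cor}
The model of Theorem~\ref{thm:main} has regret $O(\sqrt T\log d)$ on every loss sequence in $[0,1]^d$. If all players in a game with $d$ actions each and losses in $[0,1]$ use it for $T$ rounds, their average joint play is an $O(\log d/\sqrt T)$-approximate coarse correlated equilibrium.
\end{corollary}

\section{The Swap-Regret Loss}

The algorithm of \citet{BM} runs $d$ external-regret learners and plays a fixed point of the stochastic matrix formed by their outputs. \citet{PO} model each learner by an attention head. The input is $X_t=(x_{1,t},\dots,x_{d,t})\in(\R^d)^d$, and head $j$ outputs
\[
p_{j,t}=\softmax\Bigl(\sum_{s<t}\bigl(1+\ip{a^{(j)}}{X_s}\bigr)\bigl(V^{(j)}X_s+v_c^{(j)}\bigr)\Bigr).
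\]
Here $V^{(j)}$ has blocks $V^{(j)}_r\in\R^{d\times d}$ and $a^{(j)}$ has blocks $a^{(j)}_r\in\R^d$, for $r\in[d]$. Their swap-regret loss takes the $X_t$ to be i.i.d.\ standard Gaussian and equals
\[
\cL_{\rm swap}=\E\Bigl[\Bigl(\min_{P\in(\Delta_d)^d}\sum_{t=1}^T\sum_{j=1}^d\ip{x_{j,t}}{P_j-p_{j,t}}\Bigr)^2\Bigr].
\]
Their second theorem holds with the same stepsize as the first.

\begin{theorem}\label{thm:swap}
Let $d,T\ge2$, let $k^\star$ be as in Theorem~\ref{thm:main}, and let $v\in\R$. The configuration
\[
V^{(j)}_j=-k^\star I,\qquad V^{(j)}_r=0\quad(r\ne j),\qquad a^{(j)}=\zero,\qquad v_c^{(j)}=v\one\qquad(j\in[d])
\]
is a stationary point of $\cL_{\rm swap}$.
\end{theorem}

\paragraph{Proof structure for Theorem~\ref{thm:swap}.}
On $(\Delta_d)^d$, the least-squares identity separates the heads at every parameter value. Theorem~\ref{thm:main} handles the parameters acting on a head's own input block, and independence handles the others. Appendix~\ref{app:swap} has the details.

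\section{Conclusion}

With Gaussian data, training on squared regret is regression onto the conditional law of the best action. Both stationary-point theorems of \citet{PO} follow from this fact and elementary inequalities. We have not determined the exact dependence of $k^\star$ on $d$ or shown that $k^\star$ is unique. As in their work, minimality is proved only within the smoothed-fictitious-play family, and convergence of training is not addressed.

\begin{thebibliography}{10}
\bibitem[Abernethy et~al.(2014)]{ALST}
J.~Abernethy, C.~Lee, A.~Sinha and A.~Tewari. Online linear optimization via smoothing. \emph{COLT}, 2014.

\bibitem[Blum and Mansour(2007)]{BM}
A.~Blum and Y.~Mansour. From external to internal regret. \emph{J. Mach. Learn. Res.} 8:1307--1324, 2007.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CL}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

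\bibitem[F\"ollmer and Schweizer(1988)]{FS}
H.~F\"ollmer and M.~Schweizer. Hedging by sequential regression: an introduction to the mathematics of option trading. \emph{ASTIN Bulletin} 18(2), 1988.

\bibitem[Gravin et~al.(2016)]{GPS}
N.~Gravin, Y.~Peres and B.~Sivan. Towards optimal algorithms for prediction with expert advice. \emph{SODA}, 2016. arXiv:1409.3040.

\bibitem[Karlin and Rubin(1956)]{KR}
S.~Karlin and H.~Rubin. The theory of decision procedures for distributions with monotone likelihood ratio. \emph{Ann. Math. Statist.} 27:272--299, 1956.

\bibitem[Park et~al.(2024)]{PLOZ}
C.~Park, X.~Liu, A.~Ozdaglar and K.~Zhang. Do LLM agents have regret? A case study in online learning and games. arXiv:2403.16843, 2024.

\bibitem[Park and Ozdaglar(2026)]{PO}
C.~Park and A.~Ozdaglar. Training with (swap) regret loss in a single-layer self-attention model: a case study on the probability simplex. arXiv:2607.23333, 2026.

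\bibitem[Schweizer(1995)]{Sch}
M.~Schweizer. Variance-optimal hedging in discrete time. \emph{Math. Oper. Res.} 20:1--32, 1995.

\bibitem[Stein(1981)]{Stein}
C.~M. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9:1135--1151, 1981.

\bibitem[Zhang and Ramdas(2026)]{ZR}
Z.~Zhang and A.~Ramdas. Operationalizing Stein's method for online linear optimization: CLT-based optimal tradeoffs. arXiv:2602.06545, 2026.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We need two lemmas, whose proofs are in Appendix~\ref{app:lemmas}.

\begin{lemma}[Least-squares identity]\label{lem:ls}
Let $\Pi\subset\R^D$ be a polytope and let $\ell_1,\dots,\ell_T$ be i.i.d.\ standard Gaussian in $\R^D$. Let $\hat\pi$ be the almost surely unique minimizer of $\ip{S_T}{\cdot}$ on $\Pi$, and put $\hat\pi_t=\E[\hat\pi\mid\ell_1,\dots,\ell_{t-1}]$. There is a constant $c$, the same for all policies, such that
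\[
\E[\Reg^2]=c+\sum_{t=1}^T\E\|\pi_t-\hat\pi_t\|^2.
\]
\end{lemma}

For $x\in\R^d$ and $m>0$, let $q(x,m)\in\Delta_d$ be the law of the index of the largest coordinate of $x+\sqrt m\,Z$, where $Z\sim\cN(\zero,I)$. All its entries are positive. For $\Pi=\Delta_d$ we have $\hat\pi_{n+1}=q(-S_n,T-n)$.

\begin{lemma}[Comparison of two actions]\label{lem:target}
If $q=q(x,m)$ and $\delta=(x_i-x_j)/\sqrt m\ge0$, then
\[
e^{\delta/2}q_j\le q_i\le q_j+\delta.
\]
\end{lemma}

The model's outputs are bounded, and their parameter derivatives are bounded by a polynomial in the losses, locally uniformly in the parameters. So $\cL$ is $C^1$, and we may differentiate under expectations.

\subsection{Stationarity}

\paragraph{Step 1: if $L'(k)=0$, the whole gradient vanishes at $(-kI,\zero,v\one)$.}
The gradient of $\|\pi_t-\hat\pi_t\|^2$ with respect to $z_t$ is
\[
g_t=2\bigl(\Diag(\pi_t)-\pi_t\pi_t^\top\bigr)(\pi_t-\hat\pi_t),\qquad\text{and}\qquad\ip{\one}{g_t}=0.
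\]
By Lemma~\ref{lem:ls} and \eqref{eq:model}, at the given configuration,
\begin{equation}\label{eq:grad}
\nabla_{v_c}\cL=\sum_{s<t}\E[g_t],\qquad
\nabla_a\cL=-k\sum_{s<t}\E[\ip{g_t}{\ell_s}\,\ell_s],\qquad
\nabla_V\cL=\sum_{s<t}\E[g_t\ell_s^\top],
\end{equation}
with sums over $1\le s<t\le T$. Permuting the actions preserves the law of the losses and permutes $g_t$ in the same way. Hence the first two gradients are multiples of $\one$, and the third has one common diagonal entry and one common off-diagonal entry.

The first gradient is orthogonal to $\one$, so it is zero. For the second, $\ip{g_t}{\ell_s}$ depends only on the projections of the losses onto $\one^\perp$. These are independent of the centered variable $\ip{\one}{\ell_s}$, so this gradient is also orthogonal to $\one$, and is zero. The third has trace $-L'(k)=0$, so its diagonal vanishes. Its columns sum to zero, so its other entries vanish too.

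\subsection{The scale of the stepsize}

For $1\le n\le T-1$, we abbreviate
\[
m=T-n,\qquad x=-S_n\sim\cN(\zero,nI),\qquad p=\softmax(kx),\qquad q=q(x,m).
\]
All sums over $n$ have this range. Since $\pi_1$ does not depend on $k$, Lemma~\ref{lem:ls} gives
\begin{equation}\label{eq:L}
L(k)=\text{constant}+\sum_n\E\|p-q\|^2.
\end{equation}

\paragraph{Step 2: $L'(k)<0$ for $0\le k\le1/(2\sqrt T)$.}
Fix $n$ and $x$. Ties have probability zero, so we may relabel the actions to have $x_1<\dots<x_d$. We have $p_i/p_j=e^{k(x_i-x_j)}$ and $k<1/(2\sqrt m)$. By Lemma~\ref{lem:target}, the ratio $r_i=q_i/p_i$ is therefore strictly increasing in $i$.

The derivative of $p_i$ in $k$ is $\dot p_i=p_i(x_i-\ip px)$. Its average under $p$ is
\[
b=\sum_ip_i\dot p_i=\sum_{i<j}p_ip_j(p_i-p_j)(x_i-x_j)\ge0.
\]
Let $h$ be the first index with $\dot p_h\ge b$. Then $h>1$, because $\dot p_1<0$. From $h$ onward, both factors of $\dot p_i$ are nonnegative and nondecreasing, so $\dot p_i\ge b$ exactly when $i\ge h$. Using $\sum_ip_i(\dot p_i-b)=0$, we get
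\[
-\frac12\frac{d}{dk}\|p-q\|^2=\sum_iq_i(\dot p_i-b)=\sum_ip_i(r_i-r_h)(\dot p_i-b)>0,
\]
since every term of the last sum is nonnegative and the first is positive. Now take expectations and use \eqref{eq:L}.

\paragraph{Step 3: the minimum is attained, and only at points $k\le C\log d/\sqrt T$.}
Write $k=\kappa/\sqrt T$ with $\kappa\ge1$. Let $\lambda$ be the index of the largest coordinate of $x$, that is, the current leader. By \eqref{eq:L}, minimizing $L$ is the same as maximizing the advantage over Follow-the-Leader,
\[
F(k)=\sum_n\E\bigl[\|e_\lambda-q\|^2-\|p-q\|^2\bigr]
=\sum_n\E\Bigl[1-\|p\|^2-2\sum_ip_i(q_\lambda-q_i)\Bigr].
\]
Define the nonnegative numbers
\[
w_n=\E\bigl[1-\|p\|^2\bigr],\qquad\varepsilon_n=\E\sum_ip_i(x_\lambda-x_i).
\]
Lemma~\ref{lem:target} gives $0\le q_\lambda-q_i\le(x_\lambda-x_i)/\sqrt m$, so
\begin{equation}\label{eq:F}
\sum_n\Bigl(w_n-\frac{2\varepsilon_n}{\sqrt m}\Bigr)\le F(k)\le\sum_nw_n.
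\end{equation}

\emph{Estimating $w_n$.} Put $\gamma=\E\max_iZ_i$, so that $\gamma\ge\frac12\E|Z_1-Z_2|>\frac12$. By \eqref{eq:stein},
\[
\gamma\sqrt n-\varepsilon_n=\E\ip px=kn\sum_i\E[p_i(1-p_i)]=kn\,w_n.
\]
Since $n\le T$ and $kT\ge\sqrt m$, it follows that
\begin{equation}\label{eq:w}
\frac{\gamma\sqrt n}{kT}-\frac{\varepsilon_n}{\sqrt m}\le w_n\le\frac{\gamma}{k\sqrt n}.
\end{equation}

\emph{Estimating $\varepsilon_n$.} Let $y_i=k(x_\lambda-x_i)$ and $\theta=\log(2d\kappa)\ge1$. Since $p_ie^{y_i}=p_\lambda\le1$, we have $p_i(y_i-\theta)\le p_ie^{y_i-\theta}\le e^{-\theta}$. Sum this over $i\ne\lambda$, use $1-p_\lambda\le1-\|p\|^2$, and take expectations:
\begin{equation}\label{eq:eps}
k\varepsilon_n\le\theta w_n+\frac1{2\kappa}\le\frac{2\theta\gamma}{k\sqrt n}.
\end{equation}
The last inequality uses \eqref{eq:w}, $\gamma>1/2$ and $k\sqrt n\le\kappa$.

\emph{Summing over rounds.} We have
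\[
\sum_n\frac1{\sqrt n}\le2\sqrt T,\qquad
\sum_n\sqrt n\ge\sum_n\frac n{\sqrt T}\ge\frac{T^{3/2}}4,\qquad
\sum_n\frac1{\sqrt{nm}}\le\sum_n\frac{\sqrt n+\sqrt m}{\sqrt{Tnm}}\le4.
\]
Substituting \eqref{eq:w} and then \eqref{eq:eps} into \eqref{eq:F} gives, for every $\kappa\ge1$,
\begin{equation}\label{eq:sandwich}
\frac1{4\kappa}-\frac{24\log(2d\kappa)}{\kappa^2}\le\frac{F(\kappa/\sqrt T)}{\gamma T}\le\frac2\kappa.
\end{equation}
Take $\kappa_0=3000\log d$. Then $2d\kappa_0\le6000d^2\le d^{15}$, so the left side of \eqref{eq:sandwich} at $\kappa_0$ is at least $1/(8\kappa_0)$. The right side is smaller than this whenever $\kappa>16\kappa_0$. Thus $L(k)>L(\kappa_0/\sqrt T)$ for all $k>16\kappa_0/\sqrt T$. By continuity, $L$ attains its minimum on $[0,\infty)$, and every minimizer is at most $16\kappa_0/\sqrt T$. This is the required bound, with the unoptimized constant $C=48000$.

\paragraph{Conclusion.}
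By Step 2, every minimizer $k^\star$ exceeds $1/(2\sqrt T)$. It is therefore an interior point, so $L'(k^\star)=0$, and Step 1 applies.\qed

\section{Deferred Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:ls}]
Write $\Reg=A-M$, with $A=\sum_t\ip{\ell_t}{\pi_t}$ and $M=\min_{\pi\in\Pi}\ip{S_T}{\pi}$. The summands of $A$ are martingale differences with conditional variances $\|\pi_t\|^2$, so $\E[A^2]=\sum_t\E\|\pi_t\|^2$. If all losses except $\ell_t$ are held fixed, then $\pi_t$ is constant, and $M$ is a Lipschitz function of $\ell_t$ with gradient $\hat\pi$ almost everywhere. By \eqref{eq:stein},
\[
\E[\ip{\ell_t}{\pi_t}M]=\E\ip{\pi_t}{\hat\pi}=\E\ip{\pi_t}{\hat\pi_t}.
\]
Expanding $(A-M)^2$ proves the identity, with $c=\E[M^2]-\sum_t\E\|\hat\pi_t\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:target}]
We may assume $i\ne j$. Let $Y=x+\sqrt m\,Z$ and $u=\delta/\sqrt2$. The variable $W=(Y_i-Y_j)/\sqrt{2m}\sim\cN(u,1)$ is independent of the pair $\bigl(Y_i+Y_j,\,(Y_l)_{l\ne i,j}\bigr)$. Condition on this pair. There is then a threshold $\tau\ge0$ such that $Y_i$ is the strict maximum exactly when $W>\tau$, and $Y_j$ is the strict maximum exactly when $W<-\tau$. These events have probabilities $\Phi(u-\tau)$ and $\Phi(-u-\tau)$, where $\Phi$ is the standard normal distribution function.

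The ratio $\Phi(z)/\Phi'(z)=\int_0^\infty e^{zs-s^2/2}\,ds$ increases with $z$, so $(\log\Phi)'\ge2\Phi'(0)$ on $(-\infty,0]$. Also $\Phi'\le\Phi'(0)$ everywhere. Hence
\[
\Phi(u-\tau)-\Phi(-u-\tau)\le2\Phi'(0)u
\le\log\frac{\Phi(-\tau)}{\Phi(-u-\tau)}
\le\log\frac{\Phi(u-\tau)}{\Phi(-u-\tau)}.
\]
Since $\sqrt2\,\Phi'(0)=0.564\ldots$, the number $2\Phi'(0)u$ lies in $[\delta/2,\delta]$. Both claimed inequalities thus hold for the conditional probabilities. They are linear in those probabilities, so they survive averaging.
\end{proof}

\section{Proof of Theorem~\ref{thm:swap}}\label{app:swap}

The loss $\cL_{\rm swap}$ is the expected squared regret of the policy $(p_{1,t},\dots,p_{d,t})$ on $(\Delta_d)^d$ against the losses $X_t$. By Lemma~\ref{lem:ls} and the independence of the input blocks,
\[
\cL_{\rm swap}=c+\sum_{j=1}^d\sum_{t=1}^T\E\|p_{j,t}-\hat\pi_{j,t}\|^2,
\]
where $\hat\pi_{j,t}$ is the single-head target computed from block $j$. The parameters of head $j$ occur only in the $j$th summand. When $V^{(j)}_r$ and $a^{(j)}_r$ vanish for all $r\ne j$, this summand equals $\cL(V^{(j)}_j,a^{(j)}_j,v^{(j)}_c)$ up to an additive constant. Theorem~\ref{thm:main} shows that its gradient in these three arguments is zero. For $r\ne j$, the computation behind \eqref{eq:grad} gives
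\[
\nabla_{V^{(j)}_r}\cL_{\rm swap}=\sum_{s<t}\E[g_{j,t}x_{r,s}^\top],\qquad
\nabla_{a^{(j)}_r}\cL_{\rm swap}=-k^\star\sum_{s<t}\E[\ip{g_{j,t}}{x_{j,s}}\,x_{r,s}],
\]
where $g_{j,t}$ is $g_t$ computed from block $j$. Both vanish, because $x_{r,s}$ is centered and independent of block $j$.\qed

\section{Additional Background}

\paragraph{Regret-loss training.}
The models, the two stationarity statements and the permutation argument of Step 1 come from \citet{PO}, who build on \citet{PLOZ}. They also use Gaussian integration by parts in two places that correspond to ours. Their exact formula for $L'(k)$ is the derivative of \eqref{eq:L}, and the identity $\E\ip px=kn\,w_n$ appears in their appendix. What is added here is the least-squares reading of the loss, and its use through Lemma~\ref{lem:target} in Steps 2 and 3. None of their lemmas is assumed.

One caution applies to the first row of Table~\ref{tab}. Several remainder bounds in their proof use a null-direction identity $(J-J_0)x=(J-J_0)J_0x$, where $J$ is a softmax Jacobian and $J_0$ is its value at the origin. Since $J_0$ is $1/d$ times the projection onto $\one^\perp$, the right side needs a factor $d$. The table reports their range as they state it.

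\paragraph{Quadratic hedging and probability matching.}
Lemma~\ref{lem:ls} is a Gaussian instance of the orthogonal projection behind variance-optimal hedging \citep{FS,Sch}, with the best cumulative loss as the claim to be hedged. The target $\hat\pi_t$ plays each action with its probability of finishing first. This is the probability-matching rule studied by \citet{GPS} for other loss distributions. In the present setting it is Follow-the-Perturbed-Leader with Gaussian noise \citep[see][]{ALST}. \citet{ZR} use Stein's method to design algorithms for online linear optimization. The sign argument that ends Step 2 is the classical single-crossing argument for monotone likelihood ratios \citep{KR}.

\end{document}
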